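\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vsig}{\boldsymbol{\sigma}}

\begin{document}

\title{A Short Convergence Proof for Over-the-Air Federated Learning with Retransmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning lets the wireless channel add up the model updates of many devices, at the price of estimation errors. Hellstr\"om, Fodor, and Fischione reduce these errors by retransmissions, and state upper bounds on the resulting loss for strongly convex and for convex functions. In this paper, we base the convergence analysis on one elementary inequality. First, we derive the optimal power control from a single stationarity equation. Then, we prove the strongly convex bound in a few lines, under weaker assumptions and with a smaller contraction factor. The proof needs neither cocoercivity nor second derivatives. Finally, we show that the convex bound is false for the last iterate under the stochastic assumption used to derive it. We prove it with unchanged constants for the average loss, and for the last iterate with a logarithmic factor that cannot be removed.
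\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} Learning (FL) trains a model on data that stays at the user devices \cite{mcmahan}. Since the server only needs the mean of the local updates, the devices can transmit simultaneously and leave the summation to the channel \cite{nazer}. Fading and noise distort this sum. In \cite{hff}, Hellstr\"om, Fodor, and Fischione propose AirReComp, which repeats each transmission $M$ times. Their main result is a convergence bound for strongly convex losses \cite[Prop.~2]{hff}, accompanied by a bound for convex losses \cite[Prop.~3]{hff}. All our references to this work concern the arXiv version of November 2021.

Like the analysis in \cite{sery}, their strongly convex proof rests on the cocoercivity inequality for strongly convex functions \cite[Thm.~2.1.12]{nesterov}, which is quoted without proof. The two familiar ways around this inequality are presented in \cite[Sec.~3.2]{handbook}, and neither gives the full statement. The first restricts the step size and yields a slower rate, and the second assumes a Hessian. In \cite[Lemma~2.1]{ww}, Wachsmuth and Wachsmuth characterize Lipschitz gradients by adding Taylor estimates at the corners of a parallelogram. We borrow this idea and place one corner at the minimizer.

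The power control problem was solved independently in \cite{cao} and \cite{liu}. Both proofs split the range of the receiver scaling into $K+1$ intervals, where $K$ is the number of devices, and compare the interval optima through a sequence of lemmas.

For convex losses, last-iterate bounds with a logarithmic factor appear in \cite{shamir} for nonsmooth functions and in \cite{liuzhou} for smooth ones. In \cite{grimmer}, Grimmer and Shen find the exact worst case of stochastic gradient descent on smooth convex functions, which shows that a constant step size makes the logarithm unavoidable; see also \cite{condat}. The convex bound in \cite{hff} has no such factor.

This paper makes the following contributions.
\begin{itemize}
\item We prove the strongly convex bound at full strength. The decisive step is to add two instances of Lemma~\ref{lem:three}. No result from the works above is used as a premise.
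\item We obtain the optimal power control without splitting into intervals.
\item We use the same lemma to prove two corrected forms of the convex bound, and give a quadratic example that violates the original form.
\end{itemize}
Section~\ref{sec:model} recalls the system and Section~\ref{sec:power} treats power control. Section~\ref{sec:conv} states and discusses the bounds, and Section~\ref{sec:end} concludes. The appendices contain the proofs of the bounds.

Notation: Bold letters are vectors and matrices, $x^{(i)}$ is coordinate $i$ of $\vx$, and $\|\cdot\|$ is the Euclidean norm. We write $(x)_+=\max(x,0)$ and $H_n=\sum_{j=1}^n1/j$.

\section{System Model}
\label{sec:model}
We work with the model analyzed in \cite[Sec.~IV]{hff}, which has static channels, one local epoch per round, and no normalization of the updates.

\subsection{Federated Learning Algorithm}
A server and $K$ devices minimize a loss $F:\mathbb{R}^d\to\mathbb{R}$ with minimizer $\vw^*$. The gradient of $F$ is $L$-Lipschitz, with $L>0$, and
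\begin{equation}
\label{eq:mono}
(\nabla F(\vy)-\nabla F(\vx))^T(\vy-\vx)\geq\mu\|\vy-\vx\|^2
\end{equation}
for all $\vx,\vy$. Here $0<\mu\leq L$ in the strongly convex case and $\mu=0$ in the convex case.

In round $n$, device $k$ receives the model $\vw_n$ and computes a local gradient $\Delta\vw_{n,k}$. The server obtains an estimate $\Delta\hat{\vw}_n$ of their mean and sets
\begin{equation}
\label{eq:update}
\vw_{n+1}=\vw_n-\beta\Delta\hat{\vw}_n,
\end{equation}
where $\beta>0$ is fixed. We put $r_n=\|\vw_n-\vw^*\|$ and assume $\E[r_0^2]<\infty$.

\subsection{Over-the-Air Computation Protocol}
Device $k$ transmits $M$ times with power $p_k$ over the channel $h_k$. The server averages the receptions and divides by $K\sqrt{\eta}$, where $\eta>0$ is the post-transmission scalar. In terms of the gains $a_k\coloneqq\sqrt{p_k}|h_k|/\sqrt{\eta}$, which are not all zero,
\begin{equation}
\label{eq:estimate}
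\Delta\hat{\vw}_n=\frac1K\sum_{k=1}^Ka_k\Delta\vw_{n,k}
+\sum_{m=1}^M\frac{\operatorname{Re}(\vz_{n,m})}{MK\sqrt{\eta}}.
\end{equation}
The noise vectors $\vz_{n,m}$ are centered, and are independent of each other, of the past, and of the current local gradients. As in the calculations of \cite{hff}, each coordinate of $\operatorname{Re}(\vz_{n,m})$ has variance $\sigma_z^2$. Propositions~\ref{prop:strong}--\ref{prop:lower} remain valid if this variance is smaller.

\section{Power Control}
\label{sec:power}
For independent updates with zero mean and unit variance, minimizing the mean squared error of \eqref{eq:estimate} under a peak power $\overline P>0$ amounts to
\begin{equation}
\label{eq:mse}
\min_{\eta>0,\ 0\leq p_k\leq\overline P}\ \sum_{k=1}^K(a_k-1)^2+\frac{\sigma_z^2}{M\eta}.
\end{equation}
Let $b_k=|h_k|\sqrt{\overline P}$ and $\nu=\sigma_z^2/M>0$, and number the devices so that $0<b_1\leq\dots\leq b_K$.

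\begin{proposition}[{\cite{cao,liu}, \cite[Prop.~1]{hff}}]
\label{prop:power}
The unique minimizer of \eqref{eq:mse} is
\begin{equation}
\label{eq:eta}
\sqrt{\eta^*}=\min_{1\leq k\leq K}\frac{\nu+\sum_{j\leq k}b_j^2}{\sum_{j\leq k}b_j},
\quad p_k^*=\min\Big(\overline P,\frac{\eta^*}{|h_k|^2}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Fix $t=1/\sqrt\eta$. The gain $a_k$ ranges over $[0,b_kt]$, so its unique best value is $\min(1,b_kt)$, which gives the formula for $p_k^*$. What remains is $\sum_k(1-b_kt)_+^2+\nu t^2$. This function is differentiable and strictly convex, has negative slope at $0$, and tends to infinity. Its unique minimizer $t>0$ therefore satisfies
\begin{equation}
\label{eq:stationary}
\nu t=\sum_{j=1}^Kb_j(1-b_jt)_+=\max_{1\leq k\leq K}\sum_{j\leq k}b_j(1-b_jt).
\end{equation}
The second equality holds because the positive terms come first, and there is at least one since $\nu t>0$. Thus $t(\nu+\sum_{j\leq k}b_j^2)\geq\sum_{j\leq k}b_j$ for every $k$, with equality for some $k$. This is \eqref{eq:eta}.
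\end{proof}

\section{Convergence Analysis}
\label{sec:conv}
The bounds in this section hold for any choice of $p_k$ and $\eta$. Both upper bounds come from the following standard inequality.

\begin{lemma}
\label{lem:three}
For all $\vx,\vu,\vv\in\mathbb{R}^d$,
\begin{equation}
\label{eq:three}
\begin{split}
F(\vv)-F(\vu)\leq{}&\nabla F(\vx)^T(\vv-\vu)\\
&+\frac L2\|\vv-\vx\|^2-\frac\mu2\|\vu-\vx\|^2.
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
The remainder $R(\vy)=F(\vy)-F(\vx)-\nabla F(\vx)^T(\vy-\vx)$ equals
\[
\int_0^1\big(\nabla F(\vx+t(\vy-\vx))-\nabla F(\vx)\big)^T(\vy-\vx)\,dt.
\]
The integrand lies between $\mu t\|\vy-\vx\|^2$ and $Lt\|\vy-\vx\|^2$. Hence $R(\vv)-R(\vu)\leq\frac L2\|\vv-\vx\|^2-\frac\mu2\|\vu-\vx\|^2$.
\end{proof}

\begin{assumption}
\label{as:noise}
The errors $\vd_{n,k}\coloneqq\Delta\vw_{n,k}-\nabla F(\vw_n)$ have zero mean given the history before round $n$, and $\E[(\delta_{n,k}^{(i)})^2]\leq(\sigma^{(i)})^2$ for every coordinate $i$.
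\end{assumption}
This is Assumption~1 of \cite{hff} in the form in which its proofs use it. That assumption also asks for independence between devices, which our upper bounds do not need. We keep the constants of \cite{hff} and add the effective step size $\gamma$:
\begin{equation}
\label{eq:constants}
\begin{gathered}
c_1=\sum_{k=1}^Ka_k,\qquad \gamma=\frac{\beta c_1}{K},\qquad
c_2=1-\frac{2\gamma\mu L}{\mu+L},\\
c_3=\frac{\|\vsig\|^2}{K}\sum_{k=1}^Ka_k^2+\frac{d\sigma_z^2}{MK^2\eta}.
\end{gathered}
\end{equation}
Equations \eqref{eq:update} and \eqref{eq:estimate} now read
\begin{equation}
\label{eq:sgd}
\vw_{n+1}=\vw_n-\gamma\nabla F(\vw_n)-\beta\vxi_n,
\end{equation}
where
\[
\vxi_n=\frac1K\sum_{k=1}^Ka_k\vd_{n,k}
+\sum_{m=1}^M\frac{\operatorname{Re}(\vz_{n,m})}{MK\sqrt\eta}
\]
has zero mean given the history. The two sums are uncorrelated, and $\|\frac1K\sum_ka_k\vd_{n,k}\|^2\leq\frac1K\sum_ka_k^2\|\vd_{n,k}\|^2$. Hence
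\begin{equation}
\label{eq:variance}
\E\|\vxi_n\|^2\leq c_3.
\end{equation}
In particular, all iterates are square integrable. If $\vu$ is square integrable and determined by the history before round $n$, the cross term with $\vxi_n$ vanishes in expectation, so
\begin{equation}
\label{eq:split}
\E\|\vw_{n+1}-\vu\|^2\leq\E\|\vw_n-\gamma\nabla F(\vw_n)-\vu\|^2+\beta^2c_3.
\end{equation}

\begin{remark}
\label{rem:step}
Let $\gamma'=\beta\sum_ka_k^2/c_1$. The step size assumptions in \cite{hff} require $\gamma'<2/(\mu+L)$ and $c_2>0$ in the strongly convex case, and $\gamma'<1/L$ in the convex case. Since $c_1^2\leq K\sum_ka_k^2$, we have $\gamma\leq\gamma'$. Those assumptions therefore imply the ones below.
\end{remark}

\subsection{Strongly-convex loss}
The second inequality in the next statement is \cite[Prop.~2]{hff}.

\begin{proposition}
\label{prop:strong}
Let $\mu>0$, $\gamma<2/(\mu+L)$, and $q=1-\gamma\mu$. Under Assumption~\ref{as:noise}, for all $n\geq0$,
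\begin{equation}
\label{eq:strong}
\begin{split}
\E[F(\vw_n)]-F(\vw^*)
&\leq\frac L2q^{2n}\E[r_0^2]+\frac{\beta^2Lc_3}{2(1-q^2)}\\
&\leq\frac L2c_2^n\E[r_0^2]+\frac{\beta^2Lc_3}{2(1-c_2)}.
\end{split}
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:strong}.
\end{proof}

\subsection{Convex loss}
Define the diminishing and post-convergence terms
\begin{equation}
\label{eq:DB}
\begin{split}
D_n&\coloneqq\frac{K\,\E[r_0^2]}{2n\beta c_1}=\frac{\E[r_0^2]}{2\gamma n},\\
B&\coloneqq\frac\beta2\Big(\frac K{c_1}+L\beta\Big)c_3
=\Big(\frac1{2\gamma}+\frac L2\Big)\beta^2c_3.
\end{split}
\end{equation}
The claim of \cite[Prop.~3]{hff} is that $\E[F(\vw_n)]-F(\vw^*)\leq D_n+B$. The last step of its proof asserts that $\E[F(\vw_n)]\leq\E[F(\vw_i)]$ for $i\leq n$. This can fail: if training starts at $\vw^*$, accumulating noise can raise the expected loss from round to round. Without that step, the following holds.

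\begin{proposition}
\label{prop:convex}
Let $F$ be convex and $\gamma\leq1/L$. Under Assumption~\ref{as:noise}, for all $n\geq1$,
\begin{align}
\frac1n\sum_{i=1}^n\E[F(\vw_i)]-F(\vw^*)&\leq D_n+B,\label{eq:average}\\
\E[F(\vw_n)]-F(\vw^*)&\leq D_n+H_nB.\label{eq:last}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

By \eqref{eq:average} and convexity, the bound $D_n+B$ holds for the averaged model $\frac1n\sum_{i=1}^n\vw_i$. It also holds for $\vw_n$ whenever the asserted monotonicity does. In general, the factor $H_n$ has the correct order.

\begin{proposition}
\label{prop:lower}
Fix $L$, the network parameters $K,M,h_k,p_k,\eta,\sigma_z$, and any $\beta$ with $0<\gamma\leq1/L$. There is a $\kappa>0$ with the following property. For every power of two $n$, there are a convex quadratic $F$ on $\mathbb{R}^n$ with $L$-Lipschitz gradient, and independent errors satisfying Assumption~\ref{as:noise}, such that starting from $\vw_0=\vw^*$ gives
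\begin{equation}
\label{eq:lower}
\E[F(\vw_n)]-F(\vw^*)\geq\kappa H_nB>0.
\end{equation}
Since $D_n=0$ here, the bound $D_n+B$ fails for large $n$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
\label{rem:scope}
One may instead read the model of \cite{hff} as requiring the local gradients to average exactly to $\nabla F(\vw_n)$. Appendix~\ref{app:lower} gives a counterexample for that reading too, with dependent errors. Requiring both exact averaging and independence forces every $\vd_{n,k}$ to vanish, because their variances then add up to zero. In this degenerate case Proposition~\ref{prop:convex} still applies, but we neither prove nor disprove the bound $D_n+B$ for $\vw_n$.
\end{remark}

\subsection{Discussion on Propositions \ref{prop:strong} and \ref{prop:convex}}

\subsubsection{Comparison of the proofs}
Traced back to the definitions, the earlier proof of Proposition~\ref{prop:strong} has three layers. One proves cocoercivity for convex functions by minimizing a tilted function. One then applies it to $F-\frac\mu2\|\cdot\|^2$, treating $\mu=L$ separately. Last, one expands the second moment of $\Delta\hat{\vw}_n$, collects the terms in $\E\|\nabla F(\vw_n)\|^2$, and checks that their total coefficient is negative.

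In Appendix~\ref{app:strong}, the single calculation \eqref{eq:core} replaces these layers. The squared gradient never appears, there is no case distinction, and the channel enters only through $\gamma$ and $c_3$. The contraction factor $1-\gamma\mu$ is classical, and the parallelogram idea is that of \cite{ww}. What we add is their direct use for this theorem.

For Proposition~\ref{prop:convex}, we use the usual telescoping argument, followed by the suffix averages of Shamir and Zhang \cite{shamir}. Sharper last-iterate constants are available from the longer analyses in \cite{grimmer,condat}.

\subsubsection{Convergence rate}
For a fixed admissible $\beta$, each of $q$, $c_2$, and $1/\gamma$ decreases when $c_1$ grows. The conclusion of \cite[Cor.~1]{hff}, that retransmissions speed up the decay of the diminishing terms, is therefore preserved.

\begin{corollary}
Under the power control \eqref{eq:eta}, $c_1$ increases strictly with $M$.
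\end{corollary}
\begin{proof}
By \eqref{eq:eta}, $t=1/\sqrt{\eta^*}$ increases strictly with $M$. Moreover $c_1=\sum_k\min(1,b_kt)$, and \eqref{eq:stationary} gives $b_1t<1$ for every $M$.
\end{proof}

\section{Conclusion}
\label{sec:end}
We have proved the strongly convex bound for AirReComp directly from a three-point inequality, and the optimal power control from one stationarity equation. The convex bound cannot be kept in its original form. It needs either averaging or a logarithmic factor, and the same inequality gives both versions. Two questions are left open here:
\begin{itemize}
\item \textbf{Channel noise alone.} Does $D_n+B$ bound the loss gap of the last iterate when all local gradients are exact and the only disturbance is isotropic Gaussian noise?
\item \textbf{Fixed model size.} The dimension in Proposition~\ref{prop:lower} grows with $n$. What is the correct replacement for $H_n$ when $d$ is fixed?
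\end{itemize}

\appendices
\section{Proof of Proposition \ref{prop:strong}}
\label{app:strong}
Translate so that $\vw^*=\mathbf 0$. The step size condition gives $0<q<1$ and $\gamma L\leq1+q$. Fix $\vx$ and put
\[
\vy=\vx-\gamma\nabla F(\vx),\quad
\vu=\frac{\vx-\vy/q}2,\quad
\vv=\frac{\vx+\vy/q}2,
\]
so that $\vu+\vv=\vx$ and $\vv-\vu=\vy/q$. Apply Lemma~\ref{lem:three} at the point $\vx$, and then at the point $\mathbf 0$ with $\vu$ and $\vv$ exchanged:
\begin{align*}
F(\vv)-F(\vu)&\leq\tfrac L2\|\vu\|^2-\tfrac\mu2\|\vv\|^2+\nabla F(\vx)^T(\vv-\vu),\\
F(\vu)-F(\vv)&\leq\tfrac L2\|\vu\|^2-\tfrac\mu2\|\vv\|^2.
\end{align*}
Add the two lines and multiply by $\gamma$. Since $\|\vv\|^2-\|\vu\|^2=\vx^T(\vv-\vu)$, we obtain
\begin{equation}
\label{eq:core}
\begin{split}
0&\leq(1+q)\|\vu\|^2-(1-q)\|\vv\|^2+(\vx-\vy)^T(\vv-\vu)\\
&=q\big(\|\vu\|^2+\|\vv\|^2\big)-\vy^T(\vv-\vu)\\
&=\frac q2\|\vx\|^2-\frac1{2q}\|\vy\|^2.
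\end{split}
\end{equation}
Thus $\|\vy\|\leq q\|\vx\|$. Taking $\vx=\vw_n$ and using \eqref{eq:split} with the reference point $\mathbf 0$ gives $\E[r_{n+1}^2]\leq q^2\E[r_n^2]+\beta^2c_3$, and hence
\[
\E[r_n^2]\leq q^{2n}\E[r_0^2]+\frac{\beta^2c_3}{1-q^2}.
\]
Lemma~\ref{lem:three} with $\vx=\vu=\mathbf 0$ and $\vv=\vw_n$ gives $F(\vw_n)-F(\vw^*)\leq\frac L2r_n^2$, which proves the first inequality in \eqref{eq:strong}. The second follows from
\[
1-q^2=\gamma\mu(2-\gamma\mu)\geq\gamma\mu\frac{2L}{\mu+L}=1-c_2>0.
\]
\qed

\section{Proof of Proposition \ref{prop:convex}}
\label{app:convex}
Let $\vu$ be square integrable and determined by the history before round $i$. Write $\vg=\nabla F(\vw_i)$ and
\[
G=\E\big[\vg^T(\vw_i-\vu)-\tfrac\gamma2\|\vg\|^2\big].
\]
Apply Lemma~\ref{lem:three} with $\mu=0$, $\vx=\vw_i$, and $\vv=\vw_{i+1}$. By \eqref{eq:sgd}, \eqref{eq:variance}, and $\gamma L\leq1$,
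\[
\E[F(\vw_{i+1})-F(\vu)]\leq G+\tfrac L2\beta^2c_3.
\]
Expanding the square in \eqref{eq:split} gives
\[
\E\|\vw_{i+1}-\vu\|^2\leq\E\|\vw_i-\vu\|^2-2\gamma G+\beta^2c_3.
\]
Eliminating $G$, we get
\begin{equation}
\label{eq:onestep}
\begin{split}
&\E[F(\vw_{i+1})-F(\vu)]\\
&\qquad\leq\frac{\E\|\vw_i-\vu\|^2-\E\|\vw_{i+1}-\vu\|^2}{2\gamma}+B.
\end{split}
\end{equation}
Averaging over $i=0,\dots,n-1$ with $\vu=\vw^*$ proves \eqref{eq:average}.

Next, let $f_i=\E[F(\vw_i)]$ and let $A_j$ be the mean of $f_{n-j+1},\dots,f_n$. For $1\leq j<n$, averaging \eqref{eq:onestep} over $i=n-j,\dots,n-1$ with $\vu=\vw_{n-j}$ gives $A_j\leq f_{n-j}+B$. Therefore
\[
A_j-A_{j+1}=\frac{A_j-f_{n-j}}{j+1}\leq\frac B{j+1}.
\]
Summing over $j$ yields $f_n=A_1\leq A_n+(H_n-1)B$. Together with \eqref{eq:average}, this is \eqref{eq:last}. \qed

\section{Proof of Proposition \ref{prop:lower}}
\label{app:lower}
As in \cite{grimmer}, every round injects noise in a new orthogonal direction. We use a quadratic in place of their Huber functions, and choose the directions to respect the coordinatewise variance bounds.

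Let $d=n$, and let $\vs_1,\dots,\vs_n\in\{\pm1\}^n$ be the columns of a Kronecker power of
$\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.
They are orthogonal and satisfy $\|\vs_j\|^2=n$. Define the symmetric matrix $\mathbf Q$ by $\mathbf Q\vs_j=(L/j)\vs_j$, and take
\[
F(\vw)=\tfrac12\vw^T\mathbf Q\vw,\qquad
\vw_0=\mathbf 0,\qquad
\vd_{n-j,k}=\epsilon_{j,k}\vs_j
\]
for $1\leq j\leq n$, where the $\epsilon_{j,k}$ are independent uniform signs. Then $F$ is convex with $L$-Lipschitz gradient, and Assumption~\ref{as:noise} holds with every $\sigma^{(i)}=1$. Since $\|\vsig\|^2=d=n$, the ratio $B/n$ is a positive constant independent of $n$.

Put $\tau_j=\frac1K\sum_ka_k\epsilon_{j,k}$. Its variance $\tau^2=\sum_ka_k^2/K^2$ is positive and independent of $j$ and $n$. Unrolling \eqref{eq:sgd} gives
\[
\vw_n=-\beta\sum_{j=1}^n\Big(1-\frac{\gamma L}j\Big)^{j-1}\tau_j\vs_j+\vz',
\]
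where $\vz'$ collects the channel noise. This vector is centered and independent of the signs, so it adds $\E[F(\vz')]\geq0$ to the expected loss. The damping factor equals $1$ for $j=1$, and is at least $(1-1/j)^{j-1}\geq1/e$ for $j\geq2$. Hence
\[
\E[F(\vw_n)]\geq\frac12\sum_{j=1}^n\frac Lj\cdot\frac{\beta^2\tau^2n}{e^2}
=\frac{L\beta^2\tau^2}{2e^2}\,nH_n,
\]
which proves \eqref{eq:lower}.

For the variant in Remark~\ref{rem:scope}, take any network with $a_1\neq a_2$, and set $\epsilon_{j,2}=-\epsilon_{j,1}$ and $\epsilon_{j,k}=0$ for $k>2$. Then $\sum_k\vd_{n-j,k}=\mathbf 0$, and the same calculation applies with $\tau^2=(a_1-a_2)^2/K^2>0$. \qed

\end{document}
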